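# Forgetting and Collapse in Neural Networks: The Long-Time Limit of Online Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks can be analyzed as systems of interacting particles. On this basis Rotskoff and Vanden-Eijnden argued that online stochastic gradient descent (SGD), with a batch size polynomial in the width $n$, has an error close to $O(n^{-1})$ at all times much larger than $\log n$. We show that in general no bound that vanishes with $n$ holds at all large times, whatever the batch size. We use Gaussian units on the sphere, exact labels and no regularization. For almost every 3-spin target, SGD returns infinitely often arbitrarily close to the zero function. Under an explicit curvature condition, and for all small step sizes, the loss of accuracy is permanent. For every width, batch size and initial condition, all neurons almost surely merge into one, and the loss ends above half that of the zero network. The limits of large width and long training then fail to commute. The threshold in the curvature condition is sharp.

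## 1. Introduction

Much of what is known about the training of wide shallow networks comes from treating their neurons as interacting particles [RV18, MMN18, CB18, SS20]. As the width $n$ grows, the empirical distribution of the particles follows a deterministic flow. To draw conclusions about a trained network, one must know for how long this description remains accurate.

Rotskoff and Vanden-Eijnden [RV18] argued by formal asymptotics that its accuracy improves with time. Consider online SGD with step size $\eta$ and batch size $P$, where $\eta/P\propto n^{-2\alpha}$ and $0<\alpha<1$. Suppose that the mean-field flow converges to a minimizer whose features have full support. Their Proposition 4.4, formulated for the diffusion approximation of SGD, states that the network at time $t_n$ satisfies

$$\mathbb E\|f^{(n)}-f\|^2=o(n^{-2\alpha})\qquad\text{whenever } t_n/\log n\to\infty. \tag{1.1}$$

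No upper limit is placed on $t_n$. The reasoning is that the noise of SGD is proportional to the residual, so it fades as the network learns.

Several rigorous results support this picture. For gradient descent, under decay assumptions on the mean-field loss, the asymptotic fluctuations vanish on average at long times [CRBV20], and finite networks stay close to their limit uniformly in time [GB26]. For online SGD, uniform-in-time bounds hold when a ridge penalty makes the dynamics contractive [GNS26].

Here we show that no such bound holds in general for SGD without a penalty. At finite $n$ the noise never vanishes. It is also common to all the particles, so it cannot separate two that have met. We find that:

1. The order of the data can steer any network back to zero, and SGD eventually encounters such an order.
2. The noise can make the set of one-neuron networks attract every trajectory, including those that start from an accurate fit.

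The merging of neurons has been studied before. Fukumizu and Amari [FA00] found the matrix that decides whether duplicating a neuron produces local minima. Sato, Tsutsui and Fujiwara [STF20] described noise-induced synchronization in a two-neuron model. The closest work is that of Chen, Kunin, Yamamura and Ganguli [CKYG23]. They give a sufficient condition for an invariant set to be locally attracting in a diffusion model of SGD, and observe neurons merging in experiments; see also [RS26]. Zhao et al. [Z+26] bound from below the recovery time of two nearly identical ReLU units. In low-dimensional and linear models it is known that SGD can abandon the global minimum [SZ24], and that the small-noise and long-time limits need not commute [ZLU23].

Our result is global and almost sure. It holds for the discrete algorithm, for nonlinear networks of any width, and for arbitrarily weak noise.

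The proof combines recurrence, accessibility and local stability, as is usual for synchronization by noise [Bax91, FGS17]. Lemma 4.2 is a simple argument of Freidlin–Wentzell type [FW12, AIMM24]. That reordering the data can derail training was shown experimentally in [S+21]. The new ingredients are a global controllability theorem, which rests on Ax's transcendence theorem [Ax71], and a metric in which the noise contracts the differences between neurons.

### 1.1. Problem set-up

Let $S$ be the unit sphere in $\mathbb R^d$, $d\ge3$. Let $\nu$ be its uniform probability measure and $\|\cdot\|$ the norm of $L^2(\nu)$. For $a>0$ we use the unit and network

$$\varphi(x,z)=e^{-\frac a2|x-z|^2}=e^{a(x\cdot z-1)}\in[e^{-2a},1],\qquad f^{(n)}=\frac1n\sum_{i=1}^nc_i\varphi(\cdot,z_i).$$

The neurons are $\theta_i=(c_i,z_i)\in D=\mathbb R\times S$, the state is $\Theta=(\theta_1,\dots,\theta_n)$, and the residual is $r=f^{(n)}-f$.

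At each step, online SGD draws fresh independent points $x_1,\dots,x_P$ from $\nu$ and moves every neuron by the same map

$$T_W(c,z)=\Big(c-\eta W(z),\ \frac{z-\eta c\nabla W(z)}{|z-\eta c\nabla W(z)|}\Big),\qquad W(z)=\frac1P\sum_{p=1}^Pr(x_p)\varphi(x_p,z). \tag{1.2}$$

Here $0<\eta\le1$ and $\nabla$ is the gradient on $S$. This is the algorithm of [RV18, Sec. 4], with a normalization that keeps $z$ on the sphere. We index the steps by $k$ and set $\sigma=\eta/P$.

**Assumption 1.1.** The target $f$ is a polynomial that takes both signs on $S$. It is not constant on any $(d-2)$-sphere cut from $S$ by an affine hyperplane.

Such a target is represented exactly at infinite width (Lemma 2.1). We ask:

> *Once a wide network has learned $f$, does it stay accurate if training continues?*

### 1.2. Main results and organization

Sec. 2 collects two facts about networks of fixed width. In Sec. 3 we prove that under Assumption 1.1 alone, for all $a,\eta,n,P$ and every initial state,

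$$\liminf_{k\to\infty}\|f^{(n)}_k\|_\infty=0\qquad\text{almost surely.}$$

This is Proposition 3.1.

Whether the neurons then merge depends on the quantities

$$F(z)=\int f\,\varphi(\cdot,z)\,d\nu,\qquad K_0=\|\varphi(\cdot,z)\|^2,\qquad \kappa=K_0^{-1}\|e\cdot\nabla_z\varphi(\cdot,z)\|^2,$$

where $e$ is a unit tangent vector at $z$. By symmetry, $K_0$ and $\kappa$ are constants. Let $\gamma(z)$ be the smallest eigenvalue of $\Gamma(z)=-\nabla^2F(z)/F(z)$.

**Assumption 1.2.** At every critical point of $F$ we have $F\ne0$ and $\gamma\ne0$.

We call the critical points with $\gamma>0$ *peaks*. They are the local maxima of $|F|$. They form a closed discrete set, so there are finitely many.

In Sec. 4 we suppose that $\gamma>\kappa$ at every peak. We show that there is $\eta_0=\eta_0(f,a,d)>0$ such that, for all $\eta\le\eta_0$, all $n$ and $P$, and every initial state, almost surely

$$\operatorname{diam}\Theta_k:=\max_{i,j}\operatorname{dist}(\theta_i(k),\theta_j(k))\to0,\qquad \liminf_{k\to\infty}\|f_k^{(n)}-f\|^2\ge\|f\|^2-\frac{\max F^2}{K_0}. \tag{1.3}$$

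This is Proposition 4.3. The last expression is the squared error of the best single neuron.

In Sec. 5 we verify the hypotheses for the 3-spin model used as a test case in [RV18], and show that (1.1) fails for (1.2) under every scaling of the batch size. The Appendix shows that the threshold $\kappa$ is sharp.

## 2. Functional properties of finite networks

**Lemma 2.1.**

(i) If a finite signed measure $\omega$ satisfies $\int\varphi(\cdot,z)\,\omega(dz)=0$ on $S$, then $\omega=0$. Moreover, $f=\int\varphi(\cdot,z)g(z)\,\nu(dz)$ for a polynomial $g$.

(ii) For fixed $n$, every sequence of networks bounded in $L^1(\nu)$ has a uniformly convergent subsequence, and $\inf_\Theta\|r\|_{L^1(\nu)}>0$.

*Proof.* (i) The function $u_\omega(x)=\int e^{a(x\cdot z-1)}\omega(dz)$ solves $\Delta u=a^2u$ on $\mathbb R^d$. By the maximum principle, a solution that vanishes on $S$ vanishes in the unit ball. For $u_\omega$ this makes all moments of $\omega$ vanish, so $\omega=0$.

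By the Funk–Hecke formula, the kernel $\varphi$ acts as a scalar on each space of spherical harmonics. These scalars are nonzero by what we just proved, which gives $g$.

(ii) A network $u$ of width $n$ also solves $q_j(\partial_j)u=0$ for $j=1,\dots,d$, where $q_j(t)=\prod_i(t-a\,e_j\cdot z_i)$. Hence

$$u(x)=\sum_{\beta\in\{0,\dots,n-1\}^d}\partial^\beta u(0)\prod_jY_{j,\beta_j}(e_j\cdot x),$$

where the $Y_{j,l}$ are the fundamental solutions of these ordinary differential equations. Let $|u|_*$ be the largest of the coefficients in absolute value.

The $q_j$ are monic with bounded coefficients. So any sequence with $|u|_*$ bounded has a subsequence that converges locally uniformly, with all derivatives. The limit solves $\Delta u=a^2u$ and limiting equations $q_j(\partial_j)u=0$. A limit with $|u|_*=1$ cannot vanish on $S$. Therefore $|u|_*\le C_n\|u\|_{L^1(\nu)}$, and the compactness follows.

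If such a limit equalled $f$ on $S$, it would equal $u_{g\nu}$ in the ball. Applying $q_1(\partial_1)$ and using (i) would give $q_1(a\,e_1\cdot z)\,g(z)=0$ on $S$. This is impossible since $g\not\equiv0$. ∎

## 3. Training by online SGD: complete forgetting

In this section $\eta,n,P$ are fixed and only Assumption 1.1 is used.

### 3.1. Recurrence

Let $Q=n^{-1}\sum_ic_i^2$. We have $W(z)^2\le P^{-1}\sum_pr(x_p)^2$ and $-2rf^{(n)}=f^2-(f^{(n)})^2-r^2$. Since $\eta\le1$, it follows that

$$Q_{k+1}\le Q_k+\frac\eta P\sum_p\big(f(x_p)^2-f^{(n)}_k(x_p)^2\big).$$

Over two steps,

$$\mathbb EQ_2\le Q_0+\eta\big(2\|f\|^2-\|f_0^{(n)}\|^2-\mathbb E\|f_1^{(n)}\|^2\big). \tag{3.1}$$

Large weights may cancel in $f_0^{(n)}$. We claim that one step destroys the cancellation, in the sense that $\|f_0^{(n)}\|^2+\mathbb E\|f_1^{(n)}\|^2\to\infty$ as $Q_0\to\infty$.

Suppose that this sum stays bounded along a sequence of states with $Q_0\to\infty$. After passing to a subsequence, $z_i\to\bar z_i$ and $c_i/\sqrt{Q_0}\to b_i$, with the $b_i$ not all zero. By Lemma 2.1(ii) we may also assume that $r\to\bar r\not\equiv0$ uniformly.

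Choose $x_0\notin\{\pm\bar z_i\}$ with $\bar r(x_0)\ne0$, and let $\bar W$ be the potential in (1.2) built from $\bar r$. For the batch $(x_0,\dots,x_0)$,

$$x_0\cdot\nabla\bar W(\bar z_i)=a\,\bar r(x_0)\,\varphi(x_0,\bar z_i)\big(1-(x_0\cdot\bar z_i)^2\big).$$

These numbers are nonzero and have a common sign. The same is true for an open set of batches.

For such a batch, a neuron with $b_i\ne0$ is sent in the limit to $-\operatorname{sgn}(b_i)\nabla\bar W(\bar z_i)/|\nabla\bar W(\bar z_i)|$. Positive and negative weights thus land on opposite sides of $x_0^\perp$. By Lemma 2.1(i), $f_1^{(n)}/\sqrt{Q_0}$ has a nonzero limit. Fatou's lemma gives $\mathbb E\|f_1^{(n)}\|^2\to\infty$, a contradiction.

By (3.1) there is therefore $Q_*$ such that $\mathbb EQ_2\le Q_0-1$ whenever $Q_0>Q_*$. Since $Q\ge0$, optional stopping shows that the hitting time of $\{Q\le Q_*\}$ has finite mean from every state. Almost surely, this compact set is visited infinitely often.

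### 3.2. The nodal set of the residual

Identical neurons remain identical under (1.2). Group them into $m$ clusters with parameters $(c_j,z_j)$, so that the state is a point of $D^m$. Call the state *regular* if the $z_j$ are distinct, the $c_j$ are nonzero, and $r$ takes both signs. At a regular state define

$$Z=\overline{\{r>0\}}\cap\overline{\{r<0\}},\qquad X(x)=\big(\varphi(x,z_j),\,c_j\nabla\varphi(x,z_j)\big)_{j\le m}.$$

We claim that

$$\{X(x):x\in Z\}\ \text{ spans the tangent space of } D^m. \tag{3.2}$$

The set $Z$ is compact and semianalytic, so it is a finite union of analytic submanifolds. It disconnects $S$, so it contains a connected analytic submanifold $Y$ of dimension $d-2$.

Suppose that (3.2) fails. Then there are $\alpha_j\in\mathbb R$ and $\beta_j\perp z_j$, not all zero, such that

$$\sum_j(\alpha_j+\beta_j\cdot x)e^{az_j\cdot x}=0\quad\text{and}\quad f^{(n)}(x)=f(x)\qquad\text{on }Y. \tag{3.3}$$

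We use Ax's theorem [Ax71, Theorem 3] in the following form.

> Let $l_1,\dots,l_N$ be real-analytic functions on a connected manifold, linearly independent over $\mathbb Q$ modulo constants. Then the field generated by the $l_i$ and the $e^{l_i}$ has transcendence degree over $\mathbb R$ at least $N$ plus the generic rank of the Jacobian of $(l_1,\dots,l_N)$.

Consider the additive group generated by the coordinates of $x$ and the functions $az_j\cdot x$, regarded as functions on $Y$ modulo constants. It is finitely generated and torsion free, so it has a basis of linear forms $l_1,\dots,l_N$. Their Jacobian on $Y$ has rank $d-2$.

Put $u=(e^{l_1},\dots,e^{l_N})$. On $Y$, each $e^{az_j\cdot x}$ is a positive constant times a Laurent monomial in $u$. So (3.3) takes the form

$$L_0(u)+L(u)\cdot x=0,\qquad L_1(u)=f(x), \tag{3.4}$$

where $L_0$, $L_1$ and the components of $L$ are Laurent polynomials.

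Let $\mathcal W\subset S\times\mathbb R^N$ be the real Zariski closure of $\{(x,u(x)):x\in Y\}$. It is irreducible, and by Ax's theorem its dimension is at least $N+d-2$. It therefore contains a smooth manifold of dimension at least $N+d-2$ on which no coordinate of $u$ vanishes and the projection to $u$ has constant rank. The equations (3.4) hold on this manifold.

The fibers of the projection are submanifolds of $S$ of dimension at least $d-2$, and $f$ is constant on each of them. Since $f$ is not constant, the fibers have dimension exactly $d-2$, and $u$ ranges over an open set. By Assumption 1.1 and analyticity, no fiber lies in an affine hyperplane. This has two consequences.

First, $L_0$ and $L$ vanish on an open set, hence identically. Second, $Y$ lies in no affine hyperplane, since otherwise $\mathcal W$ and all its fibers would. So no $(z_j-z_{j'})\cdot x$ with $j\ne j'$ is constant on $Y$, and the $m$ monomials are distinct. Together these facts force $\alpha_j=0$ and $\beta_j=0$ for all $j$. This proves (3.2).

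### 3.3. Steering by the order of the data

Say that $\Theta$ *leads to* $\Theta'$ if finite sequences of batches take $\Theta$ arbitrarily close to $\Theta'$. This relation is transitive, by continuity, and closed in $\Theta'$. We only use batches $(x,\dots,x)$. In a chart, such a batch displaces the state by $tX(x)+O(t^2)$, where $t=-\eta r(x)$.

Fix a regular state. By (3.2), choose $x_1,\dots,x_{md}\in Z$ such that the vectors $X_l=X(x_l)$ form a basis. The residual takes both signs in every ball around $x_l$. So for each $\epsilon>0$, the intermediate value theorem gives a neighborhood of the state and a $t_0>0$ with the following property. From every state in the neighborhood, for every $l$ and $|t|\le t_0$, some batch produces the displacement $tX_l$ up to an error $\epsilon|t|$.

Given two states close to the fixed one, expand their difference in the basis $(X_l)$ and make the corresponding $md$ steps. For small $\epsilon$ this at least halves the difference, and we can iterate. Hence *any two states joined by a path of regular states in $D^m$ lead to each other.*

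Now start from an arbitrary state.

*Step 1: the residual changes sign.* Choose $x$ with $r(x)=\int r\,d\nu$. The step multiplies $\int r\,d\nu$ by

$$1-\eta\Big(\int\varphi(\cdot,z)\,d\nu\Big)\frac1n\sum_i\varphi(x,z_i)\in[0,\,1-\eta e^{-4a}].$$

By Lemma 2.1(ii), finitely many such steps give $|\int r\,d\nu|<\|r\|_{L^1(\nu)}$. Then $r$ takes both signs.

*Step 2: the state becomes regular.* Choose $x\notin\{\pm z_i\}$ with $r(x)$ nonzero and very small. The step makes zero weights nonzero. It separates neurons with equal positions and different weights. Distinct positions, nonzero weights and the sign change of $r$ all persist.

*Step 3: the weights go to zero.* Suppose that all weights are positive. For $t\in(0,1]$, the function $tf^{(n)}-f$ is positive where $f<0$ and negative where $r<0$. So scaling the weights down preserves regularity. The case of negative weights is symmetric.

If both signs occur, fix a continuous $w>0$ with $\int fw\,d\nu=0$. If $\int rw\,d\nu>0$, lower one negative weight until this integral vanishes. Along the way $r$ stays negative somewhere and $\int rw\,d\nu\ge0$, so the state stays regular. If $\int rw\,d\nu<0$, raise a positive weight instead. After this, $tf^{(n)}-f$ is nonzero and orthogonal to $w$ for every $t$, so we can again scale down.

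In all cases the state leads to one with zero weights and distinct cluster positions.

*Step 4: the neurons gather.* Let $\theta_*=(c_*,z_*)$ be such that $c_*\ne0$ and $c_*\varphi(\cdot,z_*)-f$ takes both signs. From zero weights, use a point $x$ at which $f$ is small and has the sign of $c_*$. This gives a regular state whose weights all have that sign.

The set of such states in $D^m$ is path connected. Indeed, we can scale the weights down, all small weights of that sign give regular states, and the space of $m$ distinct points on $S$ is connected because $d\ge3$. The closure of this set contains $(\theta_*,\dots,\theta_*)$. So every state leads to $(\theta_*,\dots,\theta_*)$.

It remains to pass to random batches. Let $O$ be an open set that can be reached from every state. A sequence of batches that reaches $O$ still does so after a small change of the batches and of the starting point. By compactness, the probability of reaching $O$ within some fixed number of steps is bounded below on $\{Q\le Q_*\}$. By Sec. 3.1 and the strong Markov property, $O$ is almost surely visited infinitely often. We have proved:

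**Proposition 3.1 (Complete forgetting).** *Under Assumption 1.1, for all $a>0$, $\eta\in(0,1]$, $n$, $P$ and every initial state, almost surely*

$$\liminf_{k\to\infty}\max_i|c_i(k)|=0,\qquad\text{and hence}\qquad\limsup_{k\to\infty}\|f_k^{(n)}-f\|\ge\|f\|.$$

*Moreover, if $c_*\neq0$ and $c_*\varphi(\cdot,z_*)-f$ takes both signs, then almost surely every neighborhood of $(\theta_*,\dots,\theta_*)$ is visited infinitely often.*

## 4. Collapse onto a single neuron

We now add Assumption 1.2. Unless indicated otherwise, $C$, $\lambda$ and the constants in $O(\cdot)$ are positive and depend only on $f,a,d$. The same is true of the meaning of "$\eta$ small".

### 4.1. The one-neuron chain

When all neurons equal $\theta=(c,z)$, the iteration (1.2) is SGD on

$$\ell(c,z)=\tfrac12\|f\|^2-cF(z)+\tfrac12K_0c^2.$$

Let $R=1+e^{2a}\|f\|_\infty$ and $D_R=[-R,R]\times S$. For any state,

$$\|f^{(n)}-c_1\varphi(\cdot,z_1)\|_\infty\le C(1+|c_1|)\operatorname{diam}\Theta. \tag{4.1}$$

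With $\tau=\eta P^{-1}\sum_p\varphi(x_p,z_1)^2\in[\eta e^{-4a},1]$, the new value of $c_1$ is therefore

$$(1-\tau)c_1+\tau\tilde c,\qquad|\tilde c|\le R-1+C(1+|c_1|)\operatorname{diam}\Theta. \tag{4.2}$$

So $\theta_1$ cannot leave $D_R$ while the diameter is small. If the diameter tends to zero, $\theta_1$ eventually lies in $D_R$. In particular the one-neuron chain is a Feller chain on $D_R$.

The critical points of $\ell$ satisfy $K_0c=F(z)$ and $c\nabla F(z)=0$. If $c\neq0$, the Hessian is $K_0\operatorname{diag}(1,c^2\Gamma)$. If $c=0$, then $F(z)=0$, so $\nabla F(z)\ne0$ and the Hessian is indefinite. Thus the peaks give a finite set $\mathcal M$ of nondegenerate local minima in the interior of $D_R$. At every other critical point the Hessian has a negative eigenvalue.

Since $\ell$ is analytic and coercive, every trajectory of its gradient flow converges, by Łojasiewicz's theorem. For a diffeomorphism, the orbits that converge to fixed points having an eigenvalue of modulus greater than one form a null set [L+19, Theorem 2]. Applying this to the time-one map shows that the basin of $\mathcal M$ is dense.

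We will perturb the flow by reweighting the data.

**Lemma 4.1.** Let $r=c\varphi(\cdot,z)-f$ with $c\ne0$. The value, gradient and Hessian at $z$ of $\int h(x)r(x)\varphi(x,\cdot)\,\nu(dx)$ can be prescribed arbitrarily by a continuous $h$ with $\int h\,d\nu=0$.

*Proof.* Otherwise a nonzero linear functional $(\alpha,\beta,E)$ of the value, gradient and Hessian vanishes for all such $h$. Applied to $\varphi(x,\cdot)$, it gives $q(x)\varphi(x,z)$, where

$$q(x)=\alpha+a\beta\cdot\bar x+a^2\bar x\cdot E\bar x-a(\operatorname{tr}E)\,x\cdot z$$

and $\bar x$ is the projection of $x$ onto $z^\perp$. Then $cq\varphi^2-fq\varphi$ is constant on $S$.

Restrict this identity to a great circle $z\cos t+e\sin t$, continue it analytically, and let $t\to i\infty$. There $\varphi$ grows doubly exponentially, while $q$ and $f$ are trigonometric polynomials. So $q=0$ on every such circle, and hence on $S$. Reflection in $z^\perp$ gives $\operatorname{tr}E=0$, and then $(\alpha,\beta,E)=0$. ∎

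### 4.2. Stationary distributions at small noise

Consider a chain on a compact subset $\mathcal X$ of an embedded manifold, of the form

$$\xi_{k+1}=\xi_k+\frac\eta P\sum_pb(\xi_k,x_p)+O(\eta^2),$$

with $b$ smooth and a uniform remainder.

A *control* is a function $h_t(x)$ with $|h|\le1$ and $\int h_t\,d\nu=0$. It is continuous in $x$, piecewise constant in $t$, and zero for large $t$. Its *cost* is $\int\|h_t\|_\infty^2dt$, and its flow is $\dot\xi=\int b(\xi,x)(1+h_t(x))\,\nu(dx)$.

**Lemma 4.2.** Let $U$ be open in $\mathcal X$. Suppose that

(a) the uncontrolled flow maps $\overline U$ into $U$ at all positive times;

(b) from every point of $\mathcal X$, controls of arbitrarily small cost reach $U$.

Then for small $\eta$ and all $P$, every stationary law $\pi$ satisfies $\pi(\mathcal X\setminus U)\le e^{-\lambda/\sigma}$.

*Proof.* Fix a control and a time horizon, and draw the samples at step $k$ from $(1+h_{k\eta})\nu$. The martingale part of the chain is a sum of $O(1/\sigma)$ increments of size $O(\sigma)$. By the Azuma and Grönwall inequalities, for small $\eta$ the chain follows the flow to any fixed accuracy, outside an event of probability exponentially small in $1/\sigma$.

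Take $h=0$ and use (a). There is $\lambda_0>0$ such that, from any point of $U$, the chain is outside $U$ after $\lceil1/\eta\rceil$ steps with probability at most $Ce^{-\lambda_0/\sigma}$.

By (b), (a) and compactness, there are finitely many controls of cost less than $\lambda_0/8$ and an integer $T$ with the following property. Each member of a finite compact cover of $\mathcal X$ is carried by one of these controls into $U$ at all times $t\ge T$.

Put $L=T\lceil1/\eta\rceil$. Under the reweighted sampling, $\xi_L\in U$ with probability at least $1/2$. The relative entropy of that sampling is at most $P\sum_k\|h_{k\eta}\|_\infty^2\le\lambda_0/(4\sigma)$. The inequality $\mathbb Q(A)\log(1/\mathbb P(A))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ then gives $\mathbb P(\xi_L\in U)\ge\frac14e^{-\lambda_0/(2\sigma)}$ from every starting point.

By stationarity,

$$\tfrac14e^{-\lambda_0/(2\sigma)}\pi(\mathcal X\setminus U)\le\mathbb P_\pi(\xi_0\notin U,\ \xi_L\in U)=\mathbb P_\pi(\xi_0\in U,\ \xi_L\notin U)\le CTe^{-\lambda_0/\sigma}.\qquad∎$$

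We apply this to the one-neuron chain, with $\rho(\theta)=\operatorname{dist}(\theta,\mathcal M)$ and $U=\{\rho<\rho_0\}$. Condition (a) holds for small $\rho_0$.

To check (b), suppose first that $c\ne0$. By Lemma 4.1 there is a $d$-dimensional space of functions $h$ on which $h\mapsto\int b\,h\,d\nu$ is a bijection onto the tangent space. For small $t_0$, the position at time $t_0$ under the constant control $h$ is then a local diffeomorphism of $h$ near $0$. So arbitrarily small controls reach the dense basin of $\mathcal M$. If $c=0$, an arbitrarily small control first makes $\dot c=\int(1+h)f\varphi\,d\nu$ nonzero, since $f\varphi$ is not constant.

On $U$, the quantities $W(z)$ and $\nabla W(z)$ have means $O(\rho)$ and are averages of $P$ bounded independent terms. In normal coordinates centered at a point of $\mathcal M$, the increment $\Delta\theta$ therefore satisfies

$$\mathbb E\Delta\theta=-\eta\nabla\ell+O(\eta^2\rho^2+\eta\sigma),\qquad\mathbb E|\Delta\theta|^{2j}\le C(\eta^2\rho^2+\eta\sigma)^j\quad(j=1,2).$$

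Expand $|\theta+\Delta\theta|^4$ and use the positivity of the Hessian of $\ell$. Outside $U$, use that the increment is $O(\eta)$. For small $\eta$ we obtain

$$\mathbb E\rho(\theta')^4\le(1-\lambda\eta)\rho^4+C\eta\sigma^2+C\eta\mathbf 1_{\theta\notin U},$$

where a prime denotes the value after one step. Integrating and using Lemma 4.2 gives

$$\int\rho^4\,d\pi\le C\sigma^2\qquad\text{for every stationary law }\pi\text{ on }D_R. \tag{4.3}$$

### 4.3. A metric contracted by the noise

Suppose now that $\gamma>\kappa$ at every peak. A small difference between two neurons evolves by $A=DT_W(\theta)$, the derivative of $T_W$ with $W$ held fixed.

Fix $\theta_*=(c_*,z_*)\in\mathcal M$, with residual $r_*$. Use normal coordinates $y$ at $z_*$, and write a tangent vector as $v=(s,\zeta)$, where $s$ is the weight component. Define

$$H=c_*^2K_0\Gamma(z_*),\qquad B=H-c_*^2K_0\kappa I,\qquad M=H(H+B)^{-1},\qquad\Sigma=\int r_*^2\,\nabla\varphi\otimes\nabla\varphi\,d\nu,$$

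with $\nabla\varphi$ evaluated at $z_*$. The matrices $H,B,M$ commute. They are positive definite, as is $2M-I=(H-B)(H+B)^{-1}$. Also $\Sigma\ne0$.

Because $\|\varphi(\cdot,z)\|^2$ is constant, we have $\int\varphi\nabla\varphi\,d\nu=0$ and $\int\varphi\nabla^2\varphi\,d\nu=-K_0\kappa I$. Writing $G$ for $\nabla W$ in coordinates, it follows that

$$\mathbb EG=\frac{Hy}{c_*}+O(\rho^2),\qquad\mathbb E[c\,DG]=B+O(\rho),\qquad\eta\,\mathbb E[G\otimes G]=\sigma\Sigma+O(\sigma\rho+\eta\rho^2). \tag{4.4}$$

Thus $B$ is the matrix of [FA00]. It contracts $\zeta$ but leaves $s$ neutral, so any contraction of $s$ must come from the noise.

In coordinates, the normalized step from $y$ along a tangent vector $w$ is a smooth map of the form $y+w+O(|w|^2)$. Hence

$$\begin{aligned}\Delta y&=-\eta cG+O(\eta^2|G|^2),\\ \Delta s&=-\eta\,G\cdot\zeta+O(\eta\rho^2|\zeta|),\\ \Delta\zeta&=-\eta(sG+c\,DG\,\zeta)+O(\eta^2|G|^2|s|+\eta^2|\zeta|).\end{aligned}$$

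Put $\chi=sy/c_*$ and define

$$\mathcal N_\theta(v)=s^2+|\zeta|^2-4\,\zeta\cdot M\chi+2\,\chi\cdot M\chi.$$

For small $\rho$ this is a positive definite quadratic form in $v$.

To keep track of the errors, let $\varepsilon=\rho+\sqrt\eta$ and $\Xi=|\zeta|+(\rho+\sqrt\sigma)|s|$. Note that $|\chi|\le C\Xi$. From (4.4) and $\sigma\le\eta$,

$$\begin{aligned}\eta^{-1}\mathbb E\Delta(s^2)&=-2\zeta\cdot H\chi+O(\varepsilon\Xi^2),\\ \eta^{-1}\mathbb E\Delta\zeta&=-H\chi-B\zeta+O(\varepsilon\Xi),\\ \eta^{-1}\mathbb E\Delta\chi&=-H\chi+O(\varepsilon\Xi).\end{aligned}$$

Both $\Delta\zeta$ and $\Delta\chi$ equal $-\eta sG$ plus a remainder bounded by $C\eta(\varepsilon|s||G|+|\zeta|)$. The main term has mean square $O(\eta\Xi^2)$, and the remainder has mean square $O(\eta\varepsilon^2\Xi^2)$. By Cauchy–Schwarz, each of $\Delta\zeta\otimes\Delta\zeta$, $\Delta\zeta\otimes\Delta\chi$ and $\Delta\chi\otimes\Delta\chi$ has mean $\eta\,(\sigma s^2\Sigma+O(\varepsilon\Xi^2))$.

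Up to $O(\varepsilon\Xi^2)$, the four terms of $\mathcal N$ therefore contribute as follows.

| Term | Contribution to $\eta^{-1}\mathbb E\Delta\mathcal N$ |
|---|---|
| $s^2$ | $-2\zeta\cdot H\chi$ |
| $\zeta\cdot\zeta$ | $-2\zeta\cdot H\chi-2\zeta\cdot B\zeta+\sigma s^2\operatorname{tr}\Sigma$ |
| $-4\zeta\cdot M\chi$ | $4\chi\cdot HM\chi+4\zeta\cdot(B+H)M\chi-4\sigma s^2\operatorname{tr}(M\Sigma)$ |
| $2\chi\cdot M\chi$ | $-4\chi\cdot HM\chi+2\sigma s^2\operatorname{tr}(M\Sigma)$ |

Since $(B+H)M=H$, all terms containing $\chi$ cancel, and

$$\eta^{-1}\mathbb E\Delta\mathcal N=-2\zeta\cdot B\zeta-\sigma s^2\operatorname{tr}\big((2M-I)\Sigma\big)+O(\varepsilon\Xi^2).$$

The trace is positive. For small $\rho$ and $\eta$, the two negative terms absorb all of the error except a term $O(\varepsilon\rho^2s^2)$.

Extend $\mathcal N$ from a neighborhood of $\mathcal M$ to a smooth Riemannian metric on $D$ that is standard outside a compact set. On $D_R$, one step changes $\mathcal N$ by a factor $1+O(\eta)$. After enlarging $C$ to cover the region where $\rho$ is not small, we obtain for all $\theta\in D_R$ and all $v$

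$$\mathbb E\,\mathcal N_{\theta'}(Av)\le(1+\eta\psi(\theta))\,\mathcal N_\theta(v),\qquad\psi=-\lambda\sigma+C(\rho^3+\sqrt\eta\,\rho^2). \tag{4.5}$$

By (4.3), every stationary law satisfies $\int\psi\,d\pi\le-\sigma(\lambda-C\sqrt\eta)$. This is negative for $\eta\le\eta_0$ and all $P$, with $\eta_0$ depending only on $f,a,d$.

Weak limits of time-averaged laws of the chain are stationary, even if the starting point varies. So there is $N=N(\eta,P)$ such that

$$\sup_{\theta(0)\in D_R}\ \eta\sum_{k<N}\mathbb E\,\psi(\theta(k))\le-3. \tag{4.6}$$

### 4.4. Long-time behavior

Return to $n$ neurons and let $\Lambda=\sum_i\operatorname{dist}_{\mathcal N}(\theta_1,\theta_i)^2$. If $\Lambda=0$, it remains zero.

Suppose that $\theta_1\in D_R$ and $\Lambda>0$ is small. All neurons move by one map. By (4.1), this map is within $O(\sqrt\Lambda)$ of the one-neuron map at $\theta_1$ in the $C^2$ norm. Summing (4.5) over $i$ gives

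$$\mathbb E\Lambda'\le\big(1+\eta\psi(\theta_1)+C\sqrt\Lambda\big)\Lambda,\qquad\tfrac12\le\Lambda'/\Lambda\le2.$$

Over $N$ steps, $\theta_1$ stays in $D_R$ and within $C_N\sqrt{\Lambda_0}$ of the one-neuron chain driven by the same batches. By Jensen's inequality and (4.6), there is $\delta>0$ such that

$$\mathbb E\log(\Lambda_N/\Lambda_0)\le-2\qquad\text{if }\theta_1(0)\in D_R\text{ and }0<\Lambda_0\le\delta.$$

Stop the sequence $(\log\Lambda_{jN})_{j\ge0}$ when it first exceeds $\log\delta$. Its martingale part has bounded increments. By Azuma's inequality and a union bound, there is $L$ such that, with probability at least $1/2$, the martingale part is at most $L+j$ for every $j$. If $\Lambda_0<\delta e^{-L}$, then on this event the sequence is never stopped and $\Lambda_{jN}\le\delta e^{-j}$.

Thus, from every state in the open set $O=\{|c_1|<R,\ \Lambda<\delta e^{-L}\}$, the shift-invariant event

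$$\mathcal C=\Big\{\limsup_{k\to\infty}k^{-1}\log\operatorname{diam}\Theta_k\le-\frac1{2N}\Big\}$$

has probability at least $1/2$.

At $\theta_*\in\mathcal M$, the residual is nonzero and orthogonal to the positive function $\varphi(\cdot,z_*)$. So it takes both signs, and Proposition 3.1 shows that $O$ is visited infinitely often. By Lévy's zero–one law, $\mathbb P(\mathcal C\mid\Theta_0,\dots,\Theta_k)\to\mathbf 1_{\mathcal C}$. This conditional probability is at least $1/2$ infinitely often, so $\mathbb P(\mathcal C)=1$.

Finally, (4.1) and (4.2) show that $f_k^{(n)}-c_1(k)\varphi(\cdot,z_1(k))\to0$ uniformly on $\mathcal C$. Since $2\min\ell=\|f\|^2-\max F^2/K_0$, we have proved our main result:

**Proposition 4.3 (Global collapse).** *Let Assumptions 1.1 and 1.2 hold, with $\gamma>\kappa$ at every peak. There is $\eta_0(f,a,d)>0$ such that (1.3) holds almost surely for every $\eta\le\eta_0$, every width $n$, every batch size $P$ and every initial state. The diameter decays exponentially, with an asymptotic rate bounded below independently of $n$.*

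## 5. Illustrative example: spin models on the sphere

Let $p\ge3$ be odd. The spherical $p$-spin model is a homogeneous polynomial $f$ of degree $p$ with independent, nondegenerate Gaussian coefficients.

### 5.1. Verification of the hypotheses

Since $f$ is odd, it almost surely takes both signs. Fix a section $\{x\in S:e\cdot x=t\}$, with $|e|=1$ and $|t|<1$. A nonzero odd form that depends only on the projection of $x$ onto $e^\perp$ is not constant on this section. So the forms that are constant on it have codimension at least $\binom{d+p-2}{p}>d$. The sections form a $d$-parameter family, so Assumption 1.1 holds almost surely.

Integration by parts along a rotation gives

$$\kappa=\frac a2\,\frac{\int(x\cdot z)\,\varphi(x,z)^2\,\nu(dx)}{\int\varphi(x,z)^2\,\nu(dx)}<\frac a2.$$

*Small $a$.* Almost surely $m_f=\int xf\,d\nu\ne0$. As $a\to0$, the function $a^{-1}e^aF$ converges in $C^2$ to $m_f\cdot z$. The limit has two critical points, both with $\Gamma=I$. So for small $a$, $F$ has two critical points, both with $\gamma>\kappa$.

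*The range $a\le2p$.* The restrictions to $S$ of the forms of degree $p$ are the sums of spherical harmonics of odd degree at most $p$. By Lemma 2.1, $f\mapsto F$ is a linear bijection of this space. Take $F(z)=(e\cdot z)^p+\epsilon\,e\cdot z$. Its only critical points are $\pm e$, where $\Gamma=\frac{p+\epsilon}{1+\epsilon}I$. Since $\kappa<p$, we have $\gamma>\kappa$ for small $\epsilon>0$. This persists on an open set of coefficients.

*Large $a$.* By parametric transversality, $f$ is almost surely a Morse function on $S$ with no zero critical value. As $a\to\infty$, $F/\int\varphi\,d\nu\to f$ in $C^2$, while $\kappa\to\infty$. So for large $a$, Assumption 1.2 holds with $\gamma<\kappa$ at every peak.

In summary:

**Proposition 5.1 (Spin models).** *For the $p$-spin model with odd $p\geq3$, Proposition 3.1 applies almost surely. Proposition 4.3 applies almost surely for all sufficiently small $a$, and with positive probability for each $a\le2p$. Proposition A.1 below applies almost surely for all sufficiently large $a$.*

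The Gaussian unit in [RV18, Sec. 5.1] is $e^{-5|x-z|^2/(2d)}$ on the sphere of radius $\sqrt d$, and the target has $p=3$. Dividing $x,z,c,f$ by $\sqrt d$ gives our setting with $a=5\le2p$. Their experiment with this unit uses a loss that requires no sampling, so it is not subject to this effect.

### 5.2. The limits in width and time do not commute

For odd $f$, only the odd part of $\varphi(\cdot,z)$ contributes to $F$. This part has squared norm $\frac12(K_0-e^{-2a})$. By Cauchy–Schwarz,

$$\|f\|^2-\frac{\max F^2}{K_0}\ge\frac12\Big(1+\frac{e^{-2a}}{K_0}\Big)\|f\|^2>\frac12\|f\|^2. \tag{5.1}$$

Now draw the $z_i$ independently from $\nu$ and set $c_i=g(z_i)$, with $g$ as in Lemma 2.1. The support of this initial law is a smooth bounded graph that separates $D$. The mean-field flow is stationary, has zero loss, and has features of full support. So the hypotheses under which (1.1) was derived all hold. For gradient flow, monotonicity of the loss gives $\mathbb E\|f^{(n)}-f\|^2\le\|g\|^2/n$ at all times.

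For SGD, $\|r_0\|_\infty\to0$ almost surely as $n\to\infty$, by the law of large numbers in $C(S)$. While the weights stay bounded by $\|g\|_\infty+1$, each neuron moves by at most $C\eta\|r_k\|_\infty$ in one step. Hence $\|r_{k+1}\|_\infty\le(1+C\eta)\|r_k\|_\infty$. By induction, $\|r_k\|_\infty\le e^{CT}\|r_0\|_\infty$ for $k\eta\le T$, as soon as $\|r_0\|_\infty$ is small enough.

Combining this with Proposition 4.3, (5.1) and Fatou's lemma gives:

**Proposition 5.2 (No accuracy at very long times).** *Let $f$ be odd and satisfy the hypotheses of Proposition 4.3. With the initialization above, for any step sizes $\eta_n\le\eta_0$ and any batch sizes $P_n$, almost surely*

$$\lim_{n\to\infty}\max_{k\eta_n\le T}\|f_k^{(n)}-f\|=0\ \text{ for every }T,\qquad\liminf_{k\to\infty}\|f_k^{(n)}-f\|^2>\tfrac12\|f\|^2\ \text{ for every }n.$$

*Moreover, there are times $T_n$ such that $\mathbb E\|f_k^{(n)}-f\|^2\ge\frac12\|f\|^2$ whenever $k\eta_n\ge T_n$.*

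## 6. Concluding remarks

A general error estimate for unregularized online SGD with constant step size must include an upper limit on the training time. A larger batch cannot replace that limit. Neither can any assumption on the decay of the mean-field loss, since that loss is identically zero in Proposition 5.2.

We have not estimated the time of collapse. The route to it in our proof uses very rare sequences of batches, and our results do not exclude (1.1) on an intermediate range of times. They concern the algorithm itself, and we have not analyzed its diffusion approximation.

We also leave open the case in which the peaks lie on both sides of the threshold, and the number of distinct neurons that survive when complete collapse does not occur.

## Appendix A. Sharpness of the threshold

Let Assumptions 1.1 and 1.2 hold, with $\gamma<\kappa$ at every peak. We apply Lemma 4.2 to the chain $(\theta,v)\mapsto(T_W\theta,Av/|Av|)$ on the unit tangent bundle over $D_R$.

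Use the coordinates of Sec. 4.3, and put $V=\int(1+h)r\,\varphi(x,\cdot)\,d\nu$ and $G=\nabla V$. Before $v$ is normalized, the controlled flow is

$$\dot c=-V,\qquad\dot y=-cG,\qquad\dot s=-\partial V\cdot\zeta,\qquad\dot\zeta=-sG-c\,DG\,\zeta.$$

At $\theta_*\in\mathcal M$ and without control, this reads $\dot v=\operatorname{diag}(0,-B)v$. The top eigenvalue $\mu$ of this matrix is now positive. Let $E$ be its eigenspace and fix a unit vector $(0,w)\in E$. Then $Hw=\tau w$ for some $\tau>0$.

Let $U$ be the set where $\theta$ is within $\rho_1$ of some $\theta_*\in\mathcal M$ and $v$ makes an angle less than $\delta$ with the corresponding $E$. Condition (a) holds if $\delta$ is small and $\rho_1$ is small compared with $\delta$.

We turn to (b). By Sec. 4.2, arbitrarily cheap controls bring $\theta$ into the basin of $\mathcal M$. The trajectory then accumulates on the fiber over some $\theta_*$. A control that reaches $U$ also does so from nearby points. It therefore suffices to start at $(\theta_*,v)$, and there are three cases.

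*Case $w\cdot\zeta\ne0$.* The uncontrolled flow reaches $U$.

*Case $\zeta\ne0$ and $w\cdot\zeta=0$.* By Lemma 4.1, an arbitrarily small control leaves $V(z_*)$ and $\nabla V(z_*)$ equal to zero and makes $w\cdot\dot\zeta\ne0$. The point $\theta_*$ stays fixed, and we are in the first case.

*Case $\zeta=0$.* We may take $v=(1,0)$. By Lemma 4.1, choose $h$ with $-c_*\int h\,r_*\nabla\varphi\,d\nu=w$, and apply $\epsilon h$ during $[0,1]$. Then $\rho$ and $\dot y$ are $O(\epsilon e^{-\lambda t})$, and

$$\dot v=\big(\operatorname{diag}(0,-B)+O(\epsilon e^{-\lambda t})\big)v.$$

By Duhamel's formula, $v(t)=(1,0)+O(\epsilon e^{\mu t})$, and $e^{-\mu t}v(t)$ converges to a vector of $E$. Since $G=-\dot y/c$,

$$\dot\zeta=-B\zeta+\dot y/c_*+O(\epsilon^2e^{(\mu-\lambda)t}),\qquad\dot y=-Hy+\epsilon w\mathbf 1_{[0,1]}+O(\epsilon^2).$$

It follows that

$$\lim_{t\to\infty}e^{-\mu t}\,w\cdot\zeta(t)=\frac1{c_*}\int_0^\infty e^{-\mu t}\,w\cdot\dot y\,dt+O(\epsilon^2)=\frac{\epsilon(1-e^{-\mu})}{c_*(\mu+\tau)}+O(\epsilon^2).$$

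This is nonzero for small $\epsilon$, so the trajectory enters $U$. This proves (b).

Up to $O(\eta)$, the quantity $\eta^{-1}\mathbb E\log|Av|$ is a continuous function of $(\theta,v)$ that does not depend on $\eta$ or $P$. It equals $\mu$ when $\theta=\theta_*$ and $v\in E$. For small $U$ and $\eta$, Lemma 4.2 shows that its mean under every stationary law is positive. As in (4.6), there is $N$ such that $\mathbb E\log|A_{N-1}\cdots A_0v|\ge3$ for every starting point and every unit vector $v$.

Now linearize as in Sec. 4.4. While $\theta_1\in D_R$, the diameter is small and $\theta_i\ne\theta_1$, the quantity $\log\operatorname{dist}(\theta_1,\theta_i)$ has bounded $N$-step increments with conditional mean at least $2$. By the strong law for martingales, these three conditions almost surely cannot hold forever. In view of (4.2), the diameter can tend to zero only if all neurons merge exactly in finite time.

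Exact merging of two distinct neurons is an analytic condition on the batch. It has probability zero unless it holds for every batch. If $z_1=z_i$, a step preserves $c_1-c_i\neq0$. If $z_1\ne z_i$, take the batch $(x,\dots,x)$ with $x$ orthogonal to both. The new positions project onto $x^\perp$ as positive multiples of $z_1$ and $z_i$, so they differ. We conclude:

**Proposition A.1 (No collapse below the threshold).** *Let Assumptions 1.1 and 1.2 hold, with $\gamma<\kappa$ at every peak. There is $\eta_0(f,a,d)>0$ such that, for all $\eta\le\eta_0$, all $n$ and $P$, and every initial state whose neurons are not all identical, $\mathbb P(\operatorname{diam}\Theta_k\to0)=0$.*
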